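\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mass}{mass}

\title{\textbf{Decoy Feature Amplification:\\ Arbitrarily Little Label Noise Defeats Feature Learning\\ in Two-Layer ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that feature learning by gradient flow in two-layer ReLU networks tolerates no positive rate of adversarial label noise in high dimension. We consider any balanced low-dimensional target that is uncorrelated with linear functions, such as XOR, over Gaussian inputs or Gaussian clusters of constant variance. For every $\eta>0$ and every bounded initialization scale, we give a rule that flips at most an $\eta$ fraction of the labels and stops learning permanently. No neuron ever becomes correlated with the relevant directions, and the test error ends at chance level, up to $\eta$. The rule sees neither the sample nor the initial weights, and it flips each label with probability less than $1/2$. The result holds with one or both layers trained, for widths up to exponential in the dimension, and for arbitrarily large samples. The same network learns noisy XOR in polynomial time from a large, lazy initialization. The proof plants a faint decoy that steers every neuron to one of two directions, and then holds the neurons there by corrupting a thin set around two hyperplanes.
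\end{abstract}

\section{Introduction}
A two-layer network started at a small or moderate scale can learn XOR-like targets by turning its neurons toward the few directions that matter~\cite{WLLM19,Gla24}. Most guarantees of this kind assume clean labels. When an adversary flips a small fraction of the labels, gradient-trained networks are known to compete with the best halfspace~\cite{FCG21}. That guarantee is empty for XOR, where halfspaces are useless. Does feature learning itself survive a small amount of adversarial noise?

Frei, Chatterji and Bartlett~\cite{FCB23} gave a positive answer for an XOR of four clusters in $\R^d$. A random neuron has correlation about $1/\sqrt d$ with a cluster mean, and they showed that gradient descent amplifies this correlation despite a constant noise rate. Their clusters have variance $O(1/d)$ per coordinate, so the useful part of the first gradient already has constant size. At constant variance it has size $O(1/\sqrt d)$, far below what an adversary can create. One might expect this to cause only a delay, with a wide network spending a little of its capacity on the noise and then moving on to the signal.

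We prove that the damage is permanent, however small the noise rate. In the language of robust statistics, the breakdown point is zero. This holds for every target in a broad class, at every bounded initialization scale, and neither more data nor subexponentially more neurons repair it.

The proof has two parts. The first is a \emph{trap}. The curvature felt by a ReLU neuron comes from the labels near its kink, the hyperplane on which it switches off. If the neurons are spread out, the kinks cover the space and the adversary cannot corrupt them all. If the neurons point in only two directions, the adversary needs to corrupt only a thin neighborhood of two hyperplanes. This reverses the curvature that would have amplified the signal.

The second part is \emph{herding}: the adversary must bring every neuron into the trap. At tiny initialization the neurons do not interact, and a weak planted potential suffices. At a constant scale this fails, because the network cancels a weak linear signal after moving only slightly. We therefore plant a faint XOR on two irrelevant coordinates, together with a linear bait. Fitting the bait pulls the positive and negative neurons slightly apart. The decoy XOR then acts on this offset and rotates both groups through a right angle, while the output stays close to zero. The rotation is slow, but its duration does not depend on $d$, so it ends before the true signal has been amplified.

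\subsection{Related work}
\paragraph{Learning XOR and learning with noise.} Wei et al.~\cite{WLLM19} and Glasgow~\cite{Gla24} prove that feature-learning networks learn noiseless XOR, and Braun and Imaizumi~\cite{BI26} study a zero-margin variant. Xu et al.~\cite{XWFVH24} treat XOR clusters with random flips and nearly orthogonal samples. Noise tolerance is known in the kernel regime~\cite{HLY20,JLT21}. Bai and Lee~\cite{BL20} compete with quadratic predictors by training a randomized and regularized objective from a large initialization. Long and Servedio~\cite{LS10} show that noise can ruin the minimizer of a convex surrogate loss. In our XOR example, networks of small loss exist, and the dynamics fail to find them.

\paragraph{Failures of wide networks.} Mean-field convergence theorems~\cite{CB18} concern infinite width in a fixed dimension. The closest negative result we know is due to Boursier and Flammarion~\cite{BF25}. Building on the early alignment phenomenon of Maennel et al.~\cite{MBG18}, they give three-point regression problems on which gradient flow from a sufficiently small initialization reaches a spurious stationary point at any width. Our argument for small scales also uses early alignment. Our theorem covers all bounded scales, including those with no such phase, and it places a failure arbitrarily close to every target in our class. Spurious local minima of ReLU networks are known to exist~\cite{SS18}, even at arbitrary overparameterization~\cite{ZBGL26}. Here we must also show that random initialization leads to one. LaBonte and Muthukumar~\cite{LM26} show that SGD prioritizes a spurious shortcut in an XOR model. Our decoy has arbitrarily little predictive value, and the signal is lost for all time. Petrini et al.~\cite{PCVW22} give examples in which feature learning has worse rates than lazy training~\cite{COB19}.

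\paragraph{Techniques.} That a curvature matrix decides whether copies of a neuron separate goes back to Fukumizu and Amari~\cite{FA00}. Our reduction to three variables is an instance of the dimension-free dynamics of Abbe et al.~\cite{ABM22}.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$ norm of a function of the data. The ReLU is $\phi(t)=\max\{0,t\}$, and $\varphi,\Phi$ are the standard Gaussian density and distribution function. The data are generated as follows.
\begin{enumerate}
\item Let $P$ be an orthogonal projection of rank $k$ in $\R^d$. The input is $x=\nu+\zeta$, where $\zeta\sim\mathsf N(0,I_d)$ and $\nu$ is an independent random vector in the range of $P$ with $\E\nu=0$ and $\|\nu\|\le R$.
\item The clean label $\tilde y\in\{\pm1\}$ is any measurable function of $(\nu,P\zeta)$ with $\E\tilde y=0$ and $\E[\tilde yx]=0$.
\item Fix orthonormal $e_1,e_2\in\ker P$ and put $z=(\ip{e_1}x,\ip{e_2}x)$. We identify $\R^2$ with the span of $e_1,e_2$. A \emph{decoy} is a function $\xi:\R^2\to[-1,1]$. The observed label is $y=\sgn\xi(z)$ with probability $|\xi(z)|$, and $y=\tilde y$ otherwise.
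\end{enumerate}
Each label is flipped with probability at most $|\xi(z)|$, so the noise rate is at most $\E|\xi|$. Taking $\nu=0$ gives Gaussian multi-index targets, for instance the sign of a product of two or more coordinates. Taking $\nu$ uniform on four points gives the XOR cluster distribution of~\cite{FCB23} with Gaussian clusters of variance $\sigma^2=1/R^2$, after dividing the input by $\sigma$.

The network and its empirical logistic loss on $n$ i.i.d.\ samples are
\[
f(x)=\frac1m\sum_{j=1}^m a_j\phi(\ip{w_j}x),\qquad \widehat L(f)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(x_i)}\big),
\]
and $L$ is the population loss. Fix signs $s_j$, half of them $+1$ and half $-1$, and a scale $\gamma>0$. Let $\kappa\in\{1,2\}$ be the number of trained layers.
\begin{itemize}
\item If $\kappa=1$, then $a_j=s_j$ is fixed and $w_j(0)\sim\mathsf N(0,\gamma^2I_d/d)$ independently. Up to rescaling, this is the network of~\cite{FCB23}. A neuron that reaches $w_j=0$ is frozen there, as under the convention $\phi'(0)=0$. The other neurons are called \emph{live}.
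\item If $\kappa=2$, then $w_j(0)\sim\mathsf N(0,\gamma I_d/d)$ independently and $a_j(0)=s_j\|w_j(0)\|$. With this balanced initialization, every neuron stays live.
\end{itemize}
The mean-field scaling is $\gamma=1$, and lazy training corresponds to $\gamma\to\infty$. The trained parameters $\Theta$ of the live neurons follow the gradient flow $\dot\Theta\in-m\,\partial\widehat L$, where $\partial$ is the Clarke subdifferential. We write $f_t$ for the network at time $t$. Our results hold for every solution. Since $\widehat L$ is locally Lipschitz and definable in an o-minimal structure, every solution satisfies~\cite[Lemma 5.2 and Theorem 5.8]{DDKL20}
\begin{equation}\label{eq:descent}
\tfrac{d}{dt}\widehat L(f_t)=-\|\dot\Theta\|^2/m\qquad\text{for almost every }t.
\end{equation}

Given a noise budget $\eta\in(0,1/2)$ and a number $\Gamma\ge1$, we make the following assumptions, where $C_\star$ depends only on $(\eta,\Gamma,R)$:
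\begin{enumerate}[label=(A\arabic*)]
\item\label{a:k} The number of relevant directions satisfies $k\le d/C_\star$;
\item\label{a:m} The width $m$ is even and satisfies $C_\star\le m\le\exp(d/C_\star)$;
\item\label{a:n} The sample size satisfies $n\ge C_\star d\log^2m$;
\item\label{a:g} The initialization scale satisfies $0<\gamma\le\Gamma$.
\end{enumerate}
The letters $c,C$ and the $O(\cdot)$ notation stand for positive constants that depend only on $R$.

\section{Main results}
\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1/2)$, $\Gamma\ge1$ and $R\ge0$. There are a constant $C_\star$ and, for each $\gamma\in(0,\Gamma]$, a decoy $\xi$ with
\[
\E|\xi(z)|\le\eta,\qquad \sup|\xi|\le\frac12-\frac1{100(1+R^2)},
\]
such that the following holds for every clean distribution as above. Under Assumptions \ref{a:k} through \ref{a:g}, with probability at least $1-\eta$ over the sample and the initialization:
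\begin{enumerate}
\item For every $t\ge0$ and every neuron $j$,
\[
\|Pw_j(t)\|\le\eta\|w_j(t)\|\qquad\text{and}\qquad\|f_t\|\le\eta .
\]
In particular, the population logistic loss on clean or noisy labels never falls below $\log2-\eta$.
\item For all sufficiently large $t$,
\[
\P\big(\tilde y\ne\sgn f_t(x)\big)\ge\tfrac12-\eta .
\]
\end{enumerate}
\end{theorem}

The adversary needs little knowledge. For given $(\eta,\Gamma,R)$ we use only two decoys, one for $\gamma$ below a threshold and one for $\gamma$ above it. Neither depends on $d$, $m$, $n$ or the target, apart from the choice of two irrelevant directions. The noise is also of Massart type. For Gaussian inputs no label is flipped with probability above $0.49$, so the Bayes classifier of the noisy distribution is exactly the clean target.

For XOR clusters, \cite{FCB23} proves that gradient descent tolerates a constant noise rate when $\sigma^2=O(1/d)$. Theorem~\ref{thm:main} shows that gradient flow tolerates none for any fixed $\sigma>0$, however well separated the clusters are along their means.

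The corrupted problem is not hard, even for this network. Changing the initialization scale is enough to solve it.

\begin{proposition}\label{prop:lazy}
Let $x\sim\mathsf N(0,I_d)$, let $\tilde y$ be the sign of a product of two coordinates, and let $y$ be any label with $\P(y\ne\tilde y)\le\eta$. Take $\kappa=1$, $\gamma=d^5$, $d^{11}\le m\le e^{cd}$ and $n\ge d^{40}$. With probability $1-o(1)$ as $d\to\infty$, there is a time $t\le d^3$ at which $\P(\tilde y\neq\sgn f_t(x))\le C\eta^{1/6}+o(1)$.
\end{proposition}

The proof, in Appendix~\ref{app:lazy}, is a standard kernel-regime argument in the spirit of~\cite{JT20,FCG21}, and we have not optimized its exponents. Together, the two results give a distribution, a width and a sample size for which lazy training succeeds in polynomial time and mean-field training never leaves its initial plateau.

\section{Proofs}\label{sec:proofs}
This section states the lemmas behind Theorem~\ref{thm:main}. Their proofs are in Appendix~\ref{app:proofs}.

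Write $u_j=w_j/\|w_j\|$ for the direction of a neuron and $\mu_j=|a_j|\|w_j\|$ for its mass. Put $\mass(f)=\frac1m\sum_j\mu_j$. For a function $f$ and a unit vector $w$, define the residual, the force and the correlation by
\[
r_f=\tfrac12\big[(1-|\xi|)\tilde y+\xi-\tanh(f/2)\big],\qquad G_f(w)=\E\big[r_f\,x\,\ind(\ip wx>0)\big],\qquad g_f(w)=\ip w{G_f(w)} .
\]
Then $|r_f|\le1$, and the gradient of $g_f$ on the sphere is $\nabla g_f(w)=G_f(w)-g_f(w)w$. Let $\widehat G_f(w)$ be the sample average of $\frac12(y-\tanh(f/2))\,x\,\ind(\ip wx>0)$, whose mean is $G_f(w)$.

The flow has the form $\dot w_j=a_j\widehat G_j$, together with $\dot a_j=\ip{w_j}{\widehat G_j}$ when $\kappa=2$. Here $\widehat G_j$ is a convex combination of limits of $\widehat G_f(u_j)$ at nearby parameters. When $\kappa=2$, the identity $a_j^2=\|w_j\|^2$ is conserved. In both cases, live neurons therefore satisfy
\begin{equation}\label{eq:flow}
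\dot u_j=\mu_j^{\kappa-2}s_j(I-u_ju_j^\top)\widehat G_j,\qquad \dot\mu_j=\kappa\mu_j^{\kappa-1}s_j\ip{u_j}{\widehat G_j}.
\end{equation}

\subsection{Random Initialization and Sample Properties}
The force is Lipschitz, and a neuron orthogonal to the relevant directions does not feel the clean labels.

\begin{lemma}\label{lem:basic}
Let $w,w',e$ be unit vectors, and let $D=\{\ip wx\ip{w'}x<0\}$.
\begin{enumerate}[label=(\alph*)]
\item We have $\E[(1+\ip ex^2)\ind_D]\le C\|w-w'\|$. Consequently
\[
\|G_f(w)-G_{f'}(w')\|\le C\big(\|w-w'\|+\|r_f-r_{f'}\|\big)\le C\big(\|w-w'\|+\|f-f'\|\big).
\]
\item If $Pw=0$ and $f$ depends only on $(I-P)x$, then
\[
G_f(w)=\tfrac12\E\big[(\xi-\tanh(f/2))\,(I-P)x\,\ind(\ip wx>0)\big].
\]
\end{enumerate}
\end{lemma}

Let $\omega_j$ be the normalized projection of $w_j(0)$ onto the orthogonal complement of $e_1$, $e_2$ and the range of $P$.

\begin{lemma}\label{lem:good}
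Let $B\ge1$ and $\eps_0>0$, and put $\eps=\eps_0/\sqrt{\log m}$. If $C_\star$ is large enough in terms of $(B,\eps_0,\eta,R)$, then the following hold with probability at least $1-\eta$.
\begin{enumerate}[label=(\alph*)]
\item For all networks with $\mass(f)\le B$ and all unit $w$, we have $|\widehat L(f)-L(f)|\le\eps$ and $\|\widehat G_f(w)-G_f(w)\|\le\eps$.
\item For all $j\ne l$, each of $|\mu_j(0)/\gamma-1|$, $\|u_j(0)-\omega_j\|$, $|\ip{\omega_j}{\omega_l}|$ and $1/m$ is at most $\eps_0$.
\end{enumerate}
\end{lemma}

We call this event a \emph{good run}, as in~\cite{FCB23}, and assume that it occurs. By continuity of $G$, it implies that $\|\widehat G_j-G_{f_t}(u_j)\|\le\eps$ whenever $\mass(f_t)<B$.

\subsection{Sufficient Conditions for a Permanent Trap}
Set $A=\frac12-\frac1{50(1+R^2)}$. For an angle $\beta\in(0,\pi/4]$ and a sign $s$, let $v_s=\cos\beta\,e_1+s\sin\beta\,e_2$, and let $v_s^\perp$ be a unit vector orthogonal to $v_s$ in the same plane. The next condition says that the decoy favors the label $-s$ near most of the kink of $v_s$. The small constant $c_0$ is fixed in Lemma~\ref{lem:concave}.

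\begin{condition}[Guarding]\label{cond:guard}
The decoy \emph{guards $\beta$ at radius $\rho$} if $\|\xi\|\le c_0$, $\rho\le\frac12c_0\sin\beta$, and for both signs $s$,
\[
|\xi(z)+sA|\le c_0\qquad\text{whenever}\quad|\ip{v_s}z|\le\rho/c_0\ \text{ and }\ c_0\le|\ip{v_s^\perp}z|\le1/c_0 .
\]
\end{condition}

Let $\mathcal C_s$ be the cap of unit vectors within distance $\rho$ of $v_s$. A network is \emph{captured} if every live neuron has $u_j\in\mathcal C_{s_j}$. Guarding makes $sg_f$ strongly concave on $\mathcal C_s$ in all directions, including the relevant ones.

\begin{lemma}\label{lem:concave}
There are $c_0,c_1\in(0,1)$, depending only on $R$, such that the following hold under Condition~\ref{cond:guard} for every captured network $f$.
\begin{enumerate}[label=(\alph*)]
\item We have $\mass(f)\le4\|f\|/\sin\beta$ and $\|f\|_{L^6}\le C\|f\|$.
\item If $\|f\|\le c_0$, then $s\ip{w-w'}{\nabla g_f(w)-\nabla g_f(w')}\le-c_1\|w-w'\|^2$ for all $w,w'\in\mathcal C_s$.
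\end{enumerate}
\end{lemma}

A neuron can leave its cap only if the residual changes appreciably. The next lemma shows that such a change would require the loss to increase.

\begin{lemma}\label{lem:trap}
There is $c_2>0$, depending only on $R$, with the following property. Assume Condition~\ref{cond:guard}. Let $f^*=\frac{\mu^*}2[\phi(\ip{v_+}x)-\phi(\ip{v_-}x)]$ with $\mu^*\ge0$, and let $\vartheta=\max_s\|G_{f^*}(v_s)\|$. Suppose that
\[
\|f^*\|\le c_0/4,\qquad\vartheta\,(\|f^*\|+\rho)\le c_2\rho^2\sin\beta,\qquad\eps\le c_2\rho^2,\qquad B\ge4/\sin\beta .
\]
Suppose also that at some time $t_0$, every live neuron has $\|u_j-v_{s_j}\|<\rho$, and $\|f_{t_0}-f^*\|\le c_2\rho^2$. Then for all $t\ge t_0$, the network $f_t$ is captured and $\|f_t\|\le2\|f^*\|+\rho$.
\end{lemma}

Inside the trap, the network collapses to essentially two neurons.

\begin{lemma}\label{lem:collapse}
Under the hypotheses of Lemma~\ref{lem:trap}, for all sufficiently large $t$,
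\[
\P(\tilde y\ne\sgn f_t(x))\ge\tfrac12-C\sqrt{(\rho+\eps_0)/\sin\beta}.
\]
\end{lemma}

\subsection{Gradient Flow Enters the Trap from a Small Initialization}
Take $\beta=\pi/4$, so that $X_\pm=\ip{v_\pm}z$ are independent. For small $b>0$, define $b'$ by $\P(|X_+|\le b')=2\P(|X_+|\le b)$. Let $h(u)=-A$ for $|u|\le b$, let $h(u)=A$ for $b<|u|\le b'$, and let $h(u)=0$ otherwise. Thus $h$ is even and has Gaussian mean zero. The first decoy is
\begin{equation}\label{eq:small}
h(X_+)-h(X_-)+b^{1.2}(X_+^2-X_-^2)+b^{1.9}(X_+-X_-),
\end{equation}
clipped to have absolute value at most $\frac12-\frac1{100(1+R^2)}$. The linear term starts the neurons moving, the quadratic term carries them toward $v_\pm$, and the terms in $h$ pull them in and guard them.

\begin{lemma}\label{lem:small}
Let $b$ be small enough in terms of $R$. Use the decoy \eqref{eq:small}, with $\rho=c_0b$, $f^*=0$ and $B\ge1/b$. If $\gamma$ and $\eps_0$ are small enough in terms of $(b,R)$, then the hypotheses of Lemma~\ref{lem:trap} hold at some time $t_0$. Up to that time, $\|f_t\|\le\rho$ and $\|Pu_j\|\le\rho$ for every live neuron.
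\end{lemma}

\subsection{Gradient Flow Enters the Trap from Any Constant Scale}
For $0<b\ll\delta\ll1$, the second decoy is
\begin{equation}\label{eq:large}
\xi(z)=\begin{cases}-A\sgn(z_1z_2),&|z_1|\le b|z_2|\quad\text{(the inner wedge)},\\
+A\sgn(z_1z_2),&100b|z_2|\le|z_1|\le200b|z_2|\quad\text{(the outer wedge)},\\
\big(\frac1{10}+\frac12\sgn z_1\big)\cdot\frac12\tanh(2\delta z_2),&\text{otherwise.}\end{cases}
\end{equation}
The last line contains the linear bait and the faint XOR. On its own it would make the masses grow without bound and push the two kinks together. The inner wedge stops this, and the outer wedge guards the place where the kinks come to rest.

We compare the flow with a configuration in which every neuron has mass $\mu$ and direction
\begin{equation}\label{eq:ansatz}
\bar u_j=\cos\beta\,(\cos\theta\,e_1+\sin\theta\,\omega_j)+s_j\sin\beta\,e_2 .
\end{equation}
The initialization is close to $(\theta,\beta,\mu)=(\pi/2,0,\gamma)$. At $\theta=0$, only two distinct neurons remain. Let $Z\sim\mathsf N(0,1)$ be independent of $z$, and define
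\begin{gather*}
X=z_1\cos\theta+Z\sin\theta,\qquad Y=-z_1\sin\theta+Z\cos\theta,\qquad\tau=\tan\beta,\\
F(z)=\tfrac\mu2\,\E\big[\phi(X\cos\beta+z_2\sin\beta)-\phi(X\cos\beta-z_2\sin\beta)\,\big|\,z\big],\\
\bar r=\tfrac12\big(\xi-\tanh(F/2)\big),\qquad(N,Q,U)=\E\big[\bar r\cdot(X,Y,z_2)\,\ind(X+\tau z_2>0)\big].
\end{gather*}
With primes denoting derivatives in the clock $\int\mu^{\kappa-2}dt$, the \emph{reduced system} is
\begin{equation}\label{eq:reduced}
\theta'=Q/\cos\beta,\qquad\beta'=U\cos\beta-N\sin\beta,\qquad\mu'=\kappa\mu\,(N\cos\beta+U\sin\beta).
\end{equation}
It does not involve $d$, $m$, $n$ or the clean labels. The next lemma is the main step of the proof.

\begin{lemma}\label{lem:reduced}
Let $\delta$ be small enough in terms of $(\Gamma,R)$, and then let $b$ be small enough. For each $\gamma\in[1/\Gamma,\Gamma]$, the solution of \eqref{eq:reduced} started at $(\pi/2,0,\gamma)$ exists for all time and satisfies $1/(2\Gamma)\le\mu\le\delta/b$ and $\|F\|\le2\delta$. It has a limit point $(0,\beta^*,\mu^*)$ at which $N=U=0$ and $\tan\beta^*\in[100.004\,b,\,101\,b]$.
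\end{lemma}

\begin{lemma}\label{lem:track}
In the setting of Lemma~\ref{lem:reduced}, let $B\ge1/b$ and $0<\rho\le cb$, with $c$ small enough. If $\eps_0$ is small enough in terms of $(\Gamma,R,\delta,b,\rho)$, then the hypotheses of Lemma~\ref{lem:trap} hold at some time $t_0$, with $\sin\beta\ge b$ and $\|f^*\|\le2\delta$. Up to that time, $\|f_t\|\le3\delta$ and $\|Pu_j\|\le\rho$ for every neuron.
\end{lemma}

Theorem~\ref{thm:main} follows by choosing the constants in order, as we do in Appendix~\ref{app:main}.

\section{Discussion}
Random feature amplification needs some neurons to keep their kinks in clean territory until the signal has grown. We have shown that an arbitrarily weak adversary can remove all such neurons in a time that does not depend on the dimension. A guarantee under adversarial noise must therefore change the setting we analyzed, for instance by assuming a very high signal-to-noise ratio as in~\cite{FCB23}, or by letting the initialization scale grow as in Proposition~\ref{prop:lazy}.

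The theorem has limits. It concerns gradient flow. With discrete steps, a neuron whose mass decays may change sign or pass through the origin, and we do not know how long the trap then lasts. The zero-one bound is proved for large times, whereas the bounds on the features and the loss hold at all times. The constant $C_\star$ is not explicit. The trap uses the kink of the ReLU, and herding at constant scale uses that the neurons have no biases and start with nearly equal masses. It would be interesting to know whether random biases or unequal output weights restore robustness in the mean-field regime, and what happens in deeper networks.

\appendix
\section{Omitted Proofs from Section~\ref{sec:proofs}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
Project $x$ onto the span of $w,w',e$. The projection is a mixture of standard Gaussians in at most three dimensions, with means of norm at most $R$. Its density is therefore at most $C$ times that of $\mathsf N(0,2I)$. Under the latter law the norm is independent of the direction, and $D$ is an event about the direction with probability $\angle(w,w')/\pi$. This gives the first bound in (a). The second follows by testing against a unit vector $e$, using $|r_f|\le1$ and Cauchy--Schwarz.

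For (b), note that $(I-P)x$ is independent of $(Px,\tilde y)$, and that $\tilde y$, $Px$ and $\tilde yPx$ all have mean zero. \qed

\subsection{Proof of Lemma~\ref{lem:good}}
Part (b) follows from Gaussian concentration, Assumptions \ref{a:k} and \ref{a:m}, and a union bound over $O(m^2)$ events of probability at most $2e^{-cd\eps_0^2}$.

For (a), we use standard properties of Rademacher complexity~\cite[Chapter 26]{SB14}. Networks of mass at most $B$ have complexity at most $CB\sqrt{d/n}$. Halfspace indicators and unit linear forms have complexity at most $C\sqrt{d/n}$. By contraction, $\E\sup_f|\widehat L(f)-L(f)|\le CB\sqrt{d/n}$.

For the force, test against a unit vector $e$ and clip $\ip ex$ at a level $\Lambda\ge1$. After dividing by $\Lambda$, the summand is a product of three $[-1,1]$-valued functions, each from a class of complexity at most $CB\sqrt{d/n}$. The identity $4ab=(a+b)^2-(a-b)^2$ and contraction give the same bound for the product. The clipping error is at most $(\|\widehat\Sigma\|_{\rm op}+\|\Sigma\|_{\rm op})/\Lambda$, where $\widehat\Sigma$ and $\Sigma$ are the sample and population second-moment matrices. Its mean is at most $C/\Lambda$ because $n\ge d$. Taking $\Lambda=(n/d)^{1/4}$ gives
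\begin{equation}\label{eq:uc}
\E\sup_{f,w}\Big(|\widehat L(f)-L(f)|+\|\widehat G_f(w)-G_f(w)\|\Big)\le CB(d/n)^{1/4}.
\end{equation}
Markov's inequality and Assumption \ref{a:n} finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:concave}}
\paragraph{Part (a).} Let $\mu_\pm=\frac1m\sum_{j:s_j=\pm}\mu_j$, and define
\[
f^\circ=\mu_+\phi(\ip{v_+}x)-\mu_-\phi(\ip{v_-}x),\qquad v^\circ=\mu_+v_+-\mu_-v_- .
\]
Then $\|v^\circ\|\ge\ip{v^\circ}{e_2}=\mass(f)\sin\beta$, and
\begin{equation}\label{eq:pointwise}
|f^\circ|\le|\ip{v^\circ}x|,\qquad|f-f^\circ|\le\frac1m\sum_j\mu_j|\ip{u_j-v_{s_j}}x| .
\end{equation}
Since $\E[f^\circ z]=v^\circ/2$, we get $\|f\|\ge\|v^\circ\|/2-C\rho\mass(f)\ge\|v^\circ\|/4$ for small $c_0$. This bounds the mass. By \eqref{eq:pointwise}, it also shows that $|f|$ is at most a sum of absolute values of linear forms whose norms add up to at most $C\|f\|$. The $L^6$ bound follows.

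\paragraph{Part (b).} Here $o(1)$ denotes a quantity that tends to zero with $c_0$, at a rate depending only on $R$. Put $v=v_s$, $\Delta=w-w'\neq0$ and $W=|\ip\Delta x|\ind_D$, with $D$ as in Lemma~\ref{lem:basic}. The definitions give
\begin{equation}\label{eq:mono}
\ip\Delta{\nabla g_f(w)-\nabla g_f(w')}=\E[r_fW]-\tfrac12\big(g_f(w)+g_f(w')\big)\|\Delta\|^2 .
\end{equation}
The term $(1-|\xi|)\tilde y$ contributes nothing to $g_f(v)$. Hence $|g_f|\le C(\|\xi\|+\|f\|+\rho)=o(1)$ on the cap. The bound on $|f|$ by linear forms and Lemma~\ref{lem:basic}(a) give $\E[|f|W]\le C\|f\|\|\Delta\|^2=o(1)\|\Delta\|^2$.

Write $x=Vv+x'$ with $x'\perp v$. Then $V$ is a standard Gaussian independent of $(x',\tilde y)$. Write $w=\ip wv(v+q)$ and $w'=\ip{w'}v(v+q')$ with $q,q'\perp v$. Then $\|q\|,\|q'\|\le2\rho$ and $\|q-q'\|=(1+o(1))\|\Delta\|$. The event $D$ says that $V$ lies between $-\ip q{x'}$ and $-\ip{q'}{x'}$. On this event, $W=(1+o(1))|\ip{q-q'}{x'}|$. Integrating over $V$ gives
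\begin{equation}\label{eq:condW}
\E[W\mid x',\tilde y]=\varphi(0)\ip{q-q'}{x'}^2\Big(1+o(1)+O\big(\ip q{x'}^2+\ip{q'}{x'}^2\big)\Big).
\end{equation}

Consider the event that $|\ip q{x'}|+|\ip{q'}{x'}|>\rho/c_0$ or $|\ip{v^\perp}{x'}|\notin[c_0,1/c_0]$. It depends only on $x'$ and has probability $o(1)$. By \eqref{eq:condW} and Cauchy--Schwarz, it contributes $o(1)\|\Delta\|^2$ to $\E W$. On the rest of $D$, Condition~\ref{cond:guard} gives $\xi=-sA+o(1)$. With $e=(q-q')/\|q-q'\|$, we conclude that
\[
2s\,\E[r_fW]=\Big(\varphi(0)\,\E\big[(-A+s(1-A)\tilde y)\ip ex^2\big]+o(1)\Big)\|\Delta\|^2 .
\]

The variable $\ip ex$ has density at most $0.4$, and $\P(\tilde y=-s)=1/2$. Therefore
\[
\E[\ip ex^2\ind(\tilde y=-s)]\ge\int_{-5/8}^{5/8}0.4\,u^2\,du\ge\tfrac1{16},
\]
and so $s\E[\tilde y\ip ex^2]\le\E\ip ex^2-1/8$. Since $\E\ip ex^2\le1+R^2$,
\[
\E\big[(-A+s(1-A)\tilde y)\ip ex^2\big]\le(1-2A)(1+R^2)-\frac{1-A}8\le\frac1{25}-\frac1{16}<0 .
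\]
Substituting into \eqref{eq:mono} and taking $c_0$ small proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:trap}}
The network $f^*$ is captured, so Lemma~\ref{lem:concave}(b) applies to it. This has two consequences. First, $sg_{f^*}$ is concave along great circles in $\mathcal C_s$, so $sg_{f^*}\le2\vartheta$ there. Since $\E[r_{f^*}f]=\frac1m\sum_j\mu_js_jg_{f^*}(u_j)$, every captured $f$ satisfies
\begin{equation}\label{eq:lin}
\E[r_{f^*}(f-f^*)]\le2\vartheta\big(\mass(f)+\mass(f^*)\big)\le8\vartheta\,(\|f\|+\|f^*\|)/\sin\beta .
\end{equation}
Second, whenever $\mass(f_t)<B$, a live neuron with $\rho/2\le\|u_j-v_{s_j}\|\le\rho$ satisfies
\begin{equation}\label{eq:inward}
\big\langle u_j-v_{s_j},\,s_j(I-u_ju_j^\top)\widehat G_j\big\rangle\le-c_1\rho^2/4+\rho\big(\vartheta+\eps+C\|r_{f_t}-r_{f^*}\|\big).
\end{equation}
Note that $\vartheta\le c_2\rho$ and $\eps\le c_2\rho$.

Let $t_1>t_0$ be the first time at which a live neuron reaches the boundary of its cap or $\|f_t\|$ reaches $2\|f^*\|+\rho$. Suppose that $t_1$ is finite. On $[t_0,t_1]$ we have $\|f_t\|\le c_0$, and so $\mass(f_t)<B$. By \eqref{eq:descent},
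\[
L(f_t)\le L(f_{t_0})+2\eps\le L(f^*)+3c_2\rho^2 .
\]
The Bregman divergence of the logistic loss is a Kullback--Leibler divergence between two Bernoulli laws, whose means differ by $|r_f-r_{f^*}|$. Pinsker's inequality thus gives
\[
L(f)-L(f^*)\ge-\E[r_{f^*}(f-f^*)]+2\|r_f-r_{f^*}\|^2 .
\]
Combining the last two displays with \eqref{eq:lin}, we get $\|r_{f_t}-r_{f^*}\|\le C\sqrt{c_2}\,\rho$ on $[t_0,t_1]$.

For small $c_2$, the right side of \eqref{eq:inward} is then negative, so no neuron reaches the boundary. By the $L^6$ bound in Lemma~\ref{lem:concave}(a), we also have
\[
\|f_t\|-C\|f_t\|^3\le2\|\tanh(f_t/2)\|\le\|f^*\|+C\sqrt{c_2}\,\rho .
\]
For small $c_0$ and $c_2$, this gives $\|f_t\|\le2\|f^*\|+\rho/2$. Both alternatives at $t_1$ are thus impossible. \qed

\subsection{Proof of Lemma~\ref{lem:collapse}}
Let $t\ge t_0$. By Lemma~\ref{lem:concave}(b), $sg_{f_t}$ has a unique maximizer $v_s(t)$ on $\mathcal C_s$. Inequality \eqref{eq:inward} also holds for the population force, so this maximizer is interior and $\nabla g_{f_t}(v_s(t))=0$. Lemmas~\ref{lem:concave}(b) and~\ref{lem:basic}(a) then give $\|v_s(t)-v_s(t')\|\le C\|f_t-f_{t'}\|$. The masses are bounded, and hence so are the parameters. By \eqref{eq:descent}, it follows that $\int^\infty\|\dot v_s(t)\|^2dt<\infty$.

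For a live neuron, the distance $d_j=\|u_j-v_{s_j}(t)\|$ satisfies
\[
\dot d_j\le-\mu_j^{\kappa-2}(c_1d_j-\eps)+\|\dot v_{s_j}(t)\| .
\]
The factor $\mu_j^{\kappa-2}$ is bounded below uniformly in $t$. The convolution of a decaying exponential with a square-integrable function tends to zero. Hence $d_j\le2\eps/c_1$ for all live neurons once $t$ is large. For such $t$, put $\Xi(x)=\max_j|\ip{u_j-v_{s_j}}x|$, where the maximum is over live neurons. The sub-Gaussian maximal inequality gives
\[
\E\,\Xi\le C\big(\rho+\eps\sqrt{\log m}\big)=C(\rho+\eps_0).
\]

If no neuron is live, the claim is trivial. Otherwise, fix $u>0$ and suppose that $\Xi\le u$, that $|\ip{v_\pm}x|>u$, and that $|\ip{v^\circ}x|>u\mass(f_t)$. Each live neuron is then active exactly when $v_{s_j}$ is. If at most one of $v_\pm$ is active, then $\sgn f_t=\sgn f_t^\circ$. If both are active, then $f_t^\circ=\ip{v^\circ}x$, and \eqref{eq:pointwise} gives the same conclusion. The three suppositions fail with probability at most $\E\,\Xi/u+Cu/\sin\beta$. Finally, $f_t^\circ$ depends only on $z$, which is independent of the balanced label $\tilde y$. So $\P(\tilde y\ne\sgn f_t^\circ)\ge1/2$. Optimizing over $u$ completes the proof. \qed

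\subsection{Proof of Lemma~\ref{lem:small}}
For small $b$, clipping changes \eqref{eq:small} only where both $|X_\pm|\le b'$ or where $\|z\|\ge cb^{-0.6}$. It therefore changes the vector
\[
G^\xi(w)=\tfrac12\E\big[\xi\,\zeta\,\ind(\ip w\zeta>0)\big]
\]
by $O(b^2)$. Condition~\ref{cond:guard} holds by construction. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:frozen}
G_f(w)=G^\xi(w)+O(\|Pw\|+\|f\|),\qquad PG^\xi(w)=O(\|Pw\|).
\end{equation}
Since $h$ is even, has mean zero and is supported on $[-b',b']$, the terms in $h$ contribute $O(b^2)$ to $G^\xi(v_\pm)$. Hence $\vartheta=O(b^{1.2})$, which is at most $c_2\rho\sin\beta$ for small $b$.

\paragraph{The decoy pulls each neuron to its cap.} By symmetry we consider $s=+$. Let $\lambda_\pm=\ip w{v_\pm}$, and write $\lambda_+=\cos\psi$. Define the even function $H$ by
\[
H(\cos\psi)=\E[h(X_+)\phi(X_+\cos\psi+Z\sin\psi)],
\]
where $Z$ is an independent standard Gaussian. For $\psi\in(0,\pi/2)$, differentiating, integrating over $Z$ and symmetrizing give
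\[
\frac d{d\psi}H(\cos\psi)=\E\Big[h(X_+)\Big(\cos\psi\,\varphi(X_+\cot\psi)-\sin\psi\,|X_+|\big(\Phi(|X_+|\cot\psi)-\tfrac12\big)\Big)\Big].
\]
Both terms that multiply $h$ decrease in $|X_+|$. Since $h$ has mean zero and changes from negative to positive as $|X_+|$ grows, each term contributes a nonpositive amount. For $\rho/2\le\psi\le b^{0.6}$, the first term drops by at least $cb^2/\psi^2$ between $|X_+|=b/2$ and $|X_+|=b$. In this range, the derivative is therefore at most $-cb^3/\psi^2\le-cb^{1.8}$.

Put $\widetilde H(\lambda)=H(\lambda)+\varphi(0)b^{1.2}\lambda^2$. We have shown that $\lambda\widetilde H'(\lambda)\ge0$. Using the quadratic term when $\psi\ge b^{0.6}$, we also have $\sin\psi\,\widetilde H'(\cos\psi)\ge cb^{1.8}$ for $\rho/2\le\psi\le\pi/3$. Without clipping,
\[
\ip w{G^\xi(w)}=\tfrac12\widetilde H(\lambda_+)-\tfrac12\widetilde H(\lambda_-)+\tfrac14b^{1.9}(\lambda_+-\lambda_-).
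\]
The inner product of its spherical gradient with $v_+$ is
\[
\tfrac12\sin^2\psi\,\widetilde H'(\lambda_+)+\tfrac12\lambda_+\lambda_-\widetilde H'(\lambda_-)+\tfrac14b^{1.9}(\sin^2\psi+\lambda_+\lambda_-).
\]
This is at least $b^{1.9}/16$ for $\pi/3\le\psi\le\pi/2$. Since $|\lambda_-|\le\sin\psi$, it is at least $cb^{1.8}\sin\psi$ for $\rho/2\le\psi\le\pi/3$. We now restore the clipping and use Lipschitz continuity. The tangential part of $G^\xi$ then decreases $\psi$ at rate at least $cb^{1.9}$ throughout $\rho/2\le\psi\le\pi/2+b^2$.

\paragraph{Every neuron arrives before the output grows.} Let $T=Cb^{-1.9}$ with $C$ large, and give neuron $j$ the clock $\int_0^t\mu_j^{\kappa-2}$. While $\mass(f_t)<B$, we have $\|\widehat G_j\|\le C$. By \eqref{eq:flow}, a neuron cannot vanish while its clock is finite. If $\kappa=2$, then every clock equals $t$ and $\mu_j\le2\gamma e^{Ct}$. If $\kappa=1$, then $\mu_j\le2\gamma+Ct$, so every clock is at least $C^{-1}\log(1+Ct/(2\gamma))$. In both cases there is a time $t_0$ by which all clocks have passed $T$, and up to which all masses are at most $2\gamma e^{CT}$. In particular, $\|f_t\|\le C\gamma e^{CT}$ on $[0,t_0]$.

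By \eqref{eq:frozen} and Gr\"onwall's inequality, $\|Pu_j\|\le Ce^{CT}(\eps_0+\gamma)$ until the clock of neuron $j$ reaches $T$. For small $\gamma$ and $\eps_0$, we thus have $\|\widehat G_j-G^\xi(u_j)\|\le b^2$ during this period, and the neuron starts at $\psi\le\pi/2+b^2$. It therefore reaches $\psi=\rho/2$ during this period. From then until $t_0$, inequality \eqref{eq:inward} keeps it within distance $\rho/2$ of $v_{s_j}$ for as long as it is live. Finally, $\|f_t\|\le c_2\rho^2$ on $[0,t_0]$ when $\gamma$ is small. \qed

\subsection{Proof of Lemma~\ref{lem:reduced}}
The vector field in \eqref{eq:reduced} is locally Lipschitz by Lemma~\ref{lem:basic}(a). We use the variables $p=\frac12\mu\sin\beta$ and $M=\mu\cos^\kappa\beta$. They satisfy
\begin{equation}\label{eq:pM}
M'=\frac{\kappa MN}{\cos\beta},\qquad p'=\frac\mu2\big[U(\cos^2\beta+\kappa\sin^2\beta)+(\kappa-1)N\sin\beta\cos\beta\big],\qquad\tau=\frac{2p\cos^{\kappa-1}\beta}M .
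\end{equation}
Steps 1 through 4 take place in the region
\[
0\le\theta\le\pi/2,\qquad0\le p\le3\delta/4,\qquad M\ge1/(2\Gamma).
\]
There $\tau\le3\Gamma\delta$ is small. We have $F=2pz_2\Psi(z)$, where $\Psi(z)=\frac12\int_{-1}^1\P(X+a\tau z_2>0\mid z)\,da$. In particular $\|F\|\le2\delta$, and $\bar r$ is odd in $z_2$.

\paragraph{Step 1: the offset $p$.} Write $\P(X>0\mid z_1)=(1+S)/2$. The function $S(z_1)$ is odd, with $z_1S\ge0$ and $|S|\le1$. The two wedges have probability $O(b|z_2|)$ given $z_2$. Outside them,
\[
2\bar r=\big(\tfrac1{10}+\tfrac12\sgn z_1\big)\delta z_2-pz_2\Psi+O(\delta^3|z_2|^3).
\]
Replacing $\tau$ by $0$ in $\Psi$ and in the indicator that defines $U$ changes $U$ by $O(\delta\tau+b)$. Also $N,U=O(\delta)$. Hence
\[
\frac{16p'}\mu=\delta\big(\tfrac15+\E|S|\big)-p\,(1+\E S^2)+O(\delta\tau+\delta^3+b).
\]
Since $\frac15+\E|S|\le0.7(1+\E S^2)$, we obtain
\begin{equation}\label{eq:p}
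p'\ge c\mu\delta\quad\text{if }p\le\delta/20,\qquad\qquad p'<0\quad\text{if }p=3\delta/4 .
\end{equation}

\paragraph{Step 2: formulas for $N$ and $Q$.} Let $K(z)=\frac12\sgn(z_1z_2)\,[\bar r(z_1,z_2)-\bar r(-z_1,z_2)]$. Averaging over $z_2\mapsto-z_2$ and then over $(z_1,Z)\mapsto-(z_1,Z)$ gives
\[
2N=\E[KW_X],\qquad-2Q=\E[KW_Y],
\]
where
\[
W_X=\sgn(z_1)\,\E\big[X\ind(|X|<\tau|z_2|)\mid z\big],\qquad W_Y=-\sgn(z_1)\,\E\big[Y\ind(|X|<\tau|z_2|)\mid z\big].
\]
Both weights are nonnegative. Indeed, suppose that $z_1>0$. Given $z$, the variable $X$ is Gaussian with nonnegative mean, so $W_X\ge0$. The event $|X|<\tau|z_2|$ confines $Z$ to an interval with nonpositive center, so $W_Y\ge0$.

Let $\chi$ equal $-1$ on the inner wedge, $1$ on the outer wedge, and $0$ elsewhere. Put $u=\delta|z_2|$. The decoy contributes $A\chi/2$ to $K$ on the wedges and $\frac18\tanh(2u)$ elsewhere. The term $\tanh(F/2)$ contributes at most $\frac14\min\{1,3u/4\}$ in absolute value. With $K_0=u/16-u^3$, it follows that
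\begin{equation}\label{eq:K}
|K-A\chi/2|\le u,\qquad K\ge K_0-\ind(\chi=-1).
\end{equation}

Since $z_1=X\cos\theta-Y\sin\theta$, conditioning on $X$ shows that $\E[W_X\mid z_2]=J_X(\tau|z_2|)$ and $\E[W_Y\mid z_2]=J_Y(\tau|z_2|)$, where
\[
J_X(a)=2\int_0^ax\big(2\Phi(x\cot\theta)-1\big)\varphi(x)\,dx,\qquad J_Y(a)=4\int_0^a\varphi(x\cot\theta)\varphi(x)\,dx .
\]
Each $J\in\{J_X,J_Y\}$ is nondecreasing and satisfies $J(\lambda a)\le\lambda^3J(a)$ for $\lambda\ge1$. Hence
\[
\E[K_0J(\tau|z_2|)]\ge(c\delta-C\delta^3)J(\tau).
\]
Moreover $J_Y(\tau)\ge c\min\{\tau,\theta\}$, and $J_X(\tau)\ge c\tau^2$ when $\theta\le\tau$. Using \eqref{eq:K} and $W_X\le\tau|z_2|$, we get
\begin{equation}\label{eq:NQ}
2N\ge c\delta\tau^2\ind(\theta\le\tau)-Cb\tau,\qquad-2Q\ge c\delta\min\{\tau,\theta\}-\mathcal I,\qquad\mathcal I:=\E[W_Y\ind(\chi=-1)] .
\end{equation}

\paragraph{Step 3: the angle $\theta$.} The inner wedge has probability at most $b|z_2|$ given $z_2$, so $\mathcal I\le Cb$. At $\theta=\pi/2$ we have $W_Y\le\tau|z_1z_2|$, so $\mathcal I\le Cb^2\tau$ and $\theta'\le0$. At $\theta=0$ we have $\theta'=0$.

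Now let $\tau\ge4b$. On the inner wedge, $|X|\ge\tau|z_2|$ forces $\theta|Z|\ge\tau|z_2|/2$. Since $\E Z=0$, on this wedge
\[
W_Y\le\theta|z_1|+\E\big[|Z|\ind(2\theta|Z|\ge\tau|z_2|)\mid z\big]\le\theta|z_1|+C\Big(\frac\theta{\tau|z_2|}\Big)^{3/2}.
\]
Thus $\mathcal I\le Cb^2\theta+Cb(\theta/\tau)^{3/2}$. We use this bound when $\theta\le\tau$, and $\mathcal I\le Cb$ otherwise. In either of the two cases below, they give $\mathcal I\le C\sqrt b\min\{\tau,\theta\}$. For small $b$, therefore,
\begin{equation}\label{eq:theta}
\theta'\le-c\delta\tau\theta\qquad\text{if }\tau\ge\sqrt b,\quad\text{or if }\tau\ge4b\text{ and }\theta\le b^3 .
\end{equation}

\paragraph{Step 4: the mass $M$.} Since $|K|\le1$, we have $|N|\le\tau^2$. Also $M\tau\le3\delta/2$. By \eqref{eq:pM} and \eqref{eq:NQ},
\begin{equation}\label{eq:M}
|M'|\le\tau,\qquad M'\ge-b,\qquad\text{and}\qquad M'>0\ \text{ if }\tau\ge\max\{\theta,\sqrt b\}.
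\end{equation}
Next let $\theta\le b^3$ and $b\le\tau\le200b$. Replacing $X$ by $z_1$ in $W_X$ changes $N$ by $O(\theta)$. We have $\E[|z_1|\ind(|z_1|<a|z_2|)]=\varphi(0)a^2+O(a^4)$, so the first bound in \eqref{eq:K} gives
\begin{equation}\label{eq:N}
2N=\tfrac12A\varphi(0)\big[(\tau^2-10^4b^2)_+-b^2\big]+O(\delta b^2).
\end{equation}
Finally, if $\theta=0$ and $\tau>200b$, then $N>0$. The set $|z_1|\le200b|z_2|$ contributes a positive amount, by the calculation behind \eqref{eq:N}. The remaining contribution to $2N$ is at least
\[
\int_{200b}^\tau2a\,\E[K_0z_2^2\varphi(az_2)]\,da\ge0 .
\]

\paragraph{Step 5: the trajectory.} By \eqref{eq:p} and Step 3, the trajectory stays in our region as long as $M\ge1/(2\Gamma)$. By \eqref{eq:p}, the offset $p$ reaches $\delta/20$ within time $C\Gamma$. By \eqref{eq:M}, $M$ changes by at most $C\Gamma^2\delta$ during that time, so it still lies in $[3/(4\Gamma),2\Gamma]$. From then on $p\in[\delta/20,3\delta/4]$, and hence
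\[
\frac\delta{11M}\le\tau\le\frac{3\delta}{2M}.
\]
Starting from this moment, consider the maximal time interval on which
\[
\text{(i) }\ \tau\ge\sqrt b\ \text{ or }\ \theta\le b^3,\qquad\text{(ii) }\ M\le\frac\delta{50b},\qquad\text{(iii) }\ M\ge\frac1{2\Gamma}.
\]
On this interval $\tau\ge4b$, so \eqref{eq:theta} applies. We check that none of the three conditions can fail.

By \eqref{eq:theta} and $|M'|\le\tau$, the quantity $\theta e^{c\delta M}$ is nonincreasing. Thus $\theta\le2e^{-c\delta(M-2\Gamma)}$. If $\tau\le2\sqrt b$, then $M\ge\delta/(22\sqrt b)$, and so $\theta\le b^3/2$ for small $b$. This preserves (i).

If $M=\delta/(50b)$, then $4b\le\tau\le75b$ and $\theta\le b^3$. Equation \eqref{eq:N} then gives $M'<0$, which preserves (ii).

While $M\le2\Gamma$, we have $\tau\ge\tau_0:=\delta/(22\Gamma)$. By \eqref{eq:M}, $M$ can then decrease only if $\theta>\tau_0$, and only at rate at most $b$. By \eqref{eq:theta}, the total time with $M\le2\Gamma$ and $\theta>\tau_0$ is at most $C\log(2/\tau_0)/(\delta\tau_0)$. This does not depend on $b$, so (iii) is preserved for small $b$.

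The interval is therefore infinite. The trajectory stays in a compact set with $\tau\ge4b$, and $\theta\to0$ by \eqref{eq:theta}. Differentiating the loss of $F$ along \eqref{eq:reduced} gives
\[
L(F)'=-\mu\big[Q^2+(U\cos\beta-N\sin\beta)^2+\kappa(N\cos\beta+U\sin\beta)^2\big].
\]
Since the loss is nonnegative, some limit point has $N=U=0$. At that point $\theta=0$, so Step 4 gives $\tau^2=(10001+O(\delta))b^2$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}
Let $\mathcal S$ be the set of limit points supplied by Lemma~\ref{lem:reduced} as $\gamma$ varies. For a point of $\mathcal S$, take $\beta=\beta^*$ and $f^*=F$. By Lemma~\ref{lem:basic}(b), $G_{f^*}(v_+)=Ne_1+Ue_2=0$. Reflecting $z_2$ gives $G_{f^*}(v_-)=0$, so $\vartheta=0$. On the set in Condition~\ref{cond:guard},
\[
-sz_1/z_2=\tan\beta^*+O(\rho/c_0^2)\in(100b,200b)
\]
when $\rho\le cb$. Hence $\xi=-sA$ there. Since $\|\xi\|\le C(\delta+\sqrt b)$, the decoy guards $\beta^*$ at radius $\rho$.

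Fix an open neighborhood of $\mathcal S$. Each reduced trajectory enters it. By continuous dependence on $\gamma$ and compactness of $[1/\Gamma,\Gamma]$, all of them enter it before a common time $T$. This is also true in the original time $t$, because $\mu$ is bounded above and below. It remains to show that, on $[0,T]$, the true flow stays as close as we wish to the configuration \eqref{eq:ansatz}.

Let $\bar f$ be the network with directions $\bar u_j$ and masses $\mu$. Then $\E[\bar f\mid z]=F$. Given $z$, the terms $\phi(\ip{\bar u_j}x)$ are $1$-Lipschitz functions of the standard Gaussians $\ip{\omega_j}x$. Their conditional covariances are therefore at most $|\ip{\omega_j}{\omega_l}|$ in absolute value, and $\|\bar f-F\|\le\mu\sqrt{2\eps_0}$. Since $P\bar u_j=0$ and $\bar r$ is odd in $z_2$, Lemma~\ref{lem:basic} gives
\[
s_jG_{\bar f}(\bar u_j)=N(\cos\theta\,e_1+\sin\theta\,\omega_j)+Q(-\sin\theta\,e_1+\cos\theta\,\omega_j)+s_jUe_2+O(\mu\sqrt{\eps_0}).
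\]
Substituting the main term for $s_j\widehat G_j$ in \eqref{eq:flow} yields exactly \eqref{eq:reduced}.

So the configuration \eqref{eq:ansatz} solves the population version of \eqref{eq:flow} with force error $O(\mu\sqrt{\eps_0})$. The true flow solves it with force error at most $\eps_0$. Use the metric $\max_j(\|u_j-u_j'\|+|\mu_j-\mu_j'|)$, and restrict to masses in $[1/(4\Gamma),2\delta/b]$. By Lemma~\ref{lem:basic}(a), the population vector field is Lipschitz there, with a constant independent of $d$ and $m$. The two configurations start within distance $(1+\Gamma)\eps_0$ of each other. Gr\"onwall's inequality bounds their distance on $[0,T]$ by $C'\sqrt{\eps_0}$, where $C'$ depends only on $(\Gamma,R,\delta,b,T)$. For small $\eps_0$, the true masses therefore stay in the stated range. All the claims follow by taking the neighborhood small and then $\eps_0$ small. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
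First consider the decoy \eqref{eq:small}, with $b\le c\eta^2$ small enough for Lemma~\ref{lem:small}. It has $\E|\xi|\le Cb\le\eta$. Let $\gamma_0$ be the bound on $\gamma$ in that lemma, and use this decoy when $\gamma\le\gamma_0$.

For $\gamma_0<\gamma\le\Gamma$, use the decoy \eqref{eq:large}, and apply Lemmas~\ref{lem:reduced} and~\ref{lem:track} with $\max\{\Gamma,1/\gamma_0\}$ in place of $\Gamma$. Choose $\delta\le c\eta$, then $b$, and then $\rho\le c\eta^2b$. This decoy has $\E|\xi|\le C(\delta+b)\le\eta$ and $\sup|\xi|\le A$.

In each case take $B=1/b$, take $\eps_0\le\rho$ as small as the relevant lemma requires, and take $C_\star$ from Lemma~\ref{lem:good}. Use the larger of the two values of $C_\star$. A good run has probability at least $1-\eta$. On a good run, Lemma~\ref{lem:small} or~\ref{lem:track} proves the first claim up to time $t_0$. Lemma~\ref{lem:trap} proves it afterward, because $Pv_\pm=0$. The statement about the loss follows because the logistic loss is $1$-Lipschitz. In both cases $(\rho+\eps_0)/\sin\beta\le c\eta^2$, so Lemma~\ref{lem:collapse} gives the second claim. \qed

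\section{Proof of Proposition~\ref{prop:lazy}}\label{app:lazy}
Write $\tilde y=\sgn(x_\alpha x_{\alpha'})$. All statements below hold with probability $1-o(1)$. The initial masses lie in $[\gamma/2,2\gamma]$. By \eqref{eq:uc} with $B=3\gamma$, which holds for any law of the labels, the sampling errors are at most $d^{-2}$. Up to time $d^3$ each $w_j$ therefore moves by at most $2d^3$, so each $u_j$ moves by $O(d^{-2})$.

Since $\E\|f_0\|^2\le\gamma^2/m\le1/d$, we have $\widehat L(f_0)<1$. By \eqref{eq:descent}, there is a time $t\le d^3$ with $\frac1m\sum_j\|\widehat G_j\|^2\le d^{-3}$. Put $r=y/(1+e^{yf_t})$. Lemma~\ref{lem:basic}(a) gives
\[
\frac1m\sum_j\big\|\E[r\,x\,\ind(\ip{u_j(0)}x>0)]\big\|\le Cd^{-3/2}.
\]
The function $\frac1m\sum_ju_{j,\alpha}(0)\,x_{\alpha'}\ind(\ip{u_j(0)}x>0)$ is within $d^{-2}$ in $L^2$ of its mean over the initialization. By rotational invariance, this mean is $c_d\,q(x)/d$, where $q=\sqrt d\,x_\alpha x_{\alpha'}/\|x\|$ and $c_d\ge c$. Hence $\E[rq]\le Cd^{-1/2}$.

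We have $rq=|r||q|$ when $y=\tilde y$. By Cauchy--Schwarz on the flipped labels, $\E[|r||q|]\le C(d^{-1/2}+\sqrt\eta)$. A point with $yf_t\le0$ has $|r|\ge1/2$. So for every $u>0$,
\[
\P(\tilde y\ne\sgn f_t)\le\eta+\P(|q|\le u)+C(d^{-1/2}+\sqrt\eta)/u .
\]
Finally, $\P(|q|\le u)\le C\sqrt u+o(1)$. Taking $u=\eta^{1/3}$ completes the proof. \qed

\end{document}
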